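\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the error estimate for sparse grid Semi-Lagrangian schemes in stochastic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Warin's error estimate for the Semi-Lagrangian scheme with linear interpolation on adaptive sparse grids. The data of the Hamilton-Jacobi-Bellman equation are bounded, Lipschitz in space and $\frac12$-H\"older in time. At each step, at most $M$ points of the full grid of level $N$ are missing per unit cube, each with a surplus at most $\epsilon$. The error for a time step $h$ is then $O(h^{1/4}+2^{-N}/\sqrt h+M\epsilon/h)$, where the original proof gives $2^{-N}/h$ for the middle term. The term $h^{1/4}$ is proved here too: one explicit formula replaces the shaking of the coefficients and the continuous dependence estimates.
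\end{abstract}

\section{Introduction}

Consider, on $Y=[0,T]\times\R^d$, the Hamilton-Jacobi-Bellman equation of a finite horizon stochastic control problem:
\begin{equation}\label{hjb}
\partial_t v-\inf_{a\in A}\Big(\tfrac12\tr(\sigma_a\sigma_a^TD^2v)+b_a\cdot Dv+c_av+f_a\Big)=0,\qquad v(0,\cdot)=g .
\end{equation}
The coefficients depend on $(t,x)$, and the $d\times q$ matrix $\sigma_a$ may degenerate. The data are bounded, Lipschitz in $x$ and $\frac12$-H\"older in $t$, uniformly in $a$.

Warin \cite{W} solves \eqref{hjb} by combining the time scheme of Camilli and Falcone \cite{CF} with adaptive sparse grids. His main result \cite[Theorem 1]{W} concerns the linear interpolator. If at most $M$ points of the full grid of level $N$ are missing at each step, all with a surplus at most $\epsilon$, the error is bounded by
\begin{equation}\label{old}
C\Big(h^{1/4}+\frac{2^{-N}}{h}+\frac{M\epsilon}{h}\Big).
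\end{equation}
This is the bound reached at the end of his proof. The statement prints $2^{-N}$ for the middle term, which is a misprint (see Remark \ref{misprint}).

The difficulty in \eqref{old} lies in the term $h^{1/4}$. In \cite{W}, as in \cite{W1}, it is quoted from Debrabant and Jakobsen \cite[Sections 7, 8 and Appendix B]{DJ}, who use Krylov's method of shaking the coefficients \cite{K,BJ}. In this method one introduces a perturbed problem with additional controls, proves a continuous dependence estimate for it, and mollifies its solution. This is done for the equation to bound the error on one side, and for the scheme to bound it on the other. The probabilistic proofs \cite{JPR,PR} also rely on shaking. So does the recent work of Javeed and Milz \cite{JM}, who compare two discrete recursions with the same time step and different noises.

The proof below has no perturbed problem and no continuous dependence estimate. It rests on two observations.
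\begin{itemize}
\item If $w$ solves the time scheme, then $\delta\log(\rho_\delta*e^{w/\delta})$ is a smooth subsolution of the \emph{same} scheme, for a suitable kernel $\rho_\delta$. This follows from H\"older's inequality and a change of variables.
\item Comparing two time steps with each other is a symmetric problem. A single one-sided bound therefore suffices, and the viscosity solution never has to be regularized.
\end{itemize}
The only quoted result on \eqref{hjb} is its well-posedness, and no result on the scheme is quoted. The elementary inequality that gives the regularity of $w$ also controls the interpolation, and it replaces $2^{-N}/h$ by $2^{-N}/\sqrt h$ in \eqref{old}.

Several ingredients are classical. Inserting a smooth subsolution in a monotone scheme is Krylov's idea \cite{K}. Our formula is a Hopf-Cole version \cite{H} of the sup-convolution \cite{LL}; we know of no earlier use of it in place of shaking. Lemma \ref{two} is a doubling of variables in the spirit of \cite{CL}, and extends the usual Lipschitz estimate \cite[Proposition 3.3]{PR}. The limit of the scheme is identified as in \cite{BS}. Interpolation weights are read as transition probabilities in \cite{KD,PR,AL}, and centered errors are summed in quadrature in \cite[Lemma 3.1]{JM}.

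Section \ref{time} treats the time discretization and Section \ref{grids} the interpolators. Section \ref{conv} proves the main theorem. It also recovers \eqref{old} for the truncated high order interpolators, when $c_a\ge0$ and under the adaptation hypothesis in the form in which the proof in \cite{W} uses it.

\section{Regularity and time discretization}\label{time}

Vectors and matrices carry the Euclidean norm, and $\|\cdot\|_\infty$ is the supremum norm on $\R^d$. For a function $w$ on $Y$, let
\[
|w|_0=\sup_Y|w|,\qquad |w|_1=|w|_0+\sup_{(t,x)\neq(s,y)}\frac{|w(t,x)-w(s,y)|}{|x-y|+|t-s|^{1/2}},
\]
and let $C_1(Y)$ be the space where $|w|_1$ is finite. Throughout the paper we assume
\begin{equation}\label{coeff}
|g|_1+|\sigma_a|_1+|b_a|_1+|c_a|_1+|f_a|_1\le\hat K\qquad\text{for all }a\in A .
\end{equation}
Constants $C$ depend only on $\hat K,T,d,q$, and time steps belong to $(0,1]$. The following standard result defines $v$; see \cite[Proposition 2.1]{DJ}.

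\begin{proposition}\label{wp}
Under \eqref{coeff}, equation \eqref{hjb} has exactly one viscosity solution $v$ in $C_1(Y)$, and $|v|_1\le C$.
\end{proposition}

We absorb the zero order term in the source by setting $F_a=c_av+f_a$ and
\[
H\psi=\partial_t\psi-\inf_{a\in A}\Big(\tfrac12\tr(\sigma_a\sigma_a^TD^2\psi)+b_a\cdot D\psi+F_a\Big).
\]
Fix $K$, with $1\le K\le C$, that bounds the norms $|\cdot|_1$ of $g,\sigma_a,b_a,c_a,F_a$. By Proposition \ref{wp} applied to the new data, $v$ is the only solution in $C_1(Y)$ of $Hv=0$, $v(0,\cdot)=g$. For $t>T$, the coefficients are extended by their values at $T$.

Let $\xi$ be uniformly distributed on the $2q$ vectors $\pm\sqrt q\,e_i$ of $\R^q$. Its odd moments vanish and $\E\,\xi\xi^T=I$. For a time step $k$, define
\[
\phi_a^k(t,x)=x+k\,b_a(t,x)+\sqrt k\,\sigma_a(t,x)\xi,\qquad
S^k_tu(x)=\inf_{a\in A}\Big(\E\,u(\phi^k_a(t,x))+kF_a(t,x)\Big).
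\]
The operator $S^k_t$ is monotone and commutes with the addition of constants. Let $w_k$ be constant in time on each interval $[jk,(j+1)k)$, with
\[
w_k(0,\cdot)=g,\qquad w_k((j+1)k,\cdot)=S^k_{jk}\,w_k(jk,\cdot).
\]
Clearly $|w_k(t,x)|\le K(1+t)$.

The increment $\phi_a^k(t,x)-x$ has mean $kb_a$, second moment $k\sigma_a\sigma_a^T+O(k^2)$, and third and fourth moments $O(k^2)$. For a smooth $\psi$ and $(t,x)\in Y$, Taylor's formula therefore gives
\begin{equation}\label{cons}
\big|\psi(t+k,x)-S^k_t\psi(t,\cdot)(x)-kH\psi(t,x)\big|\le Ck^2\,[\psi],
\end{equation}
where $[\psi]$ is the supremum of $|\partial_t^2\psi|+|D^2\psi|+|D^3\psi|+|D^4\psi|$ on $[0,T+1]\times\R^d$.

\subsection{A two-point estimate}

For $r\ge0$, the function $\langle z\rangle_r=(|z|^2+r)^{1/2}$ is $1$-Lipschitz. If $\zeta$ is a centered random vector, the Cauchy-Schwarz inequality gives
\begin{equation}\label{cs}
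\E\langle z+m+\zeta\rangle_r\le\langle z\rangle_{r+\E|\zeta|^2}+|m|\qquad(z,m\in\R^d).
\end{equation}
For $L\ge1$ and $r,\eta\ge0$, we say that a pair $(u,w)$ of bounded functions satisfies $\Pc(L,r,\eta)$ if
\[
|u(x)-w(y)|\le L\langle x-y\rangle_r+\eta\qquad\text{for all }x,y\in\R^d .
\]

\begin{lemma}\label{two}
If $(u,w)$ satisfies $\Pc(L,r,\eta)$, then
\begin{itemize}
\item[(i)] $(S^k_tu,S^k_tw)$ satisfies $\Pc(e^{3K^2k}L,\,r,\,\eta)$;
\item[(ii)] $(S^k_tu,w)$ satisfies $\Pc(L,\,r+K^2k,\,\eta+2KLk)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z=x-y$. For each $a$ we have $\phi^k_a(t,x)-\phi^k_a(t,y)=z+m+\zeta$, with $\zeta$ centered, $|m|\le Kk|z|$ and $\E|\zeta|^2\le K^2k|z|^2$. By \eqref{cs} and $|\inf\cdot-\inf\cdot|\le\sup|\cdot-\cdot|$,
\[
|S^k_tu(x)-S^k_tw(y)|\le L\sqrt{1+K^2k}\,\langle z\rangle_r+(L+1)Kk|z|+\eta\le(1+3K^2k)L\langle z\rangle_r+\eta .
\]
For (ii), apply \eqref{cs} to $\phi^k_a(t,x)-y=z+m+\zeta$, where now $|m|\le Kk$ and $\E|\zeta|^2\le K^2k$, and use $|F_a|\le K$.
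\end{proof}

The pair $(g,g)$ satisfies $\Pc(K,0,0)$, so by (i) the function $w_k(t,\cdot)$ is Lipschitz with constant $Ke^{3K^2t}$. Two dates $s$ and $t$ are separated by at most $1+|t-s|/k$ steps. Applying (ii) at each of them, we obtain
\begin{equation}\label{reg}
|w_k(t,x)-w_k(s,y)|\le C\big(|x-y|+|t-s|^{1/2}+k^{1/2}\big),\qquad 0\le s,t\le T+2 .
\end{equation}

\subsection{An explicit smooth subsolution}

Define $k_0\in(0,1)$ by $K(k_0+\sqrt{qk_0})=\frac12$, and fix a smooth probability density $\theta$ with compact support in $(0,1)$. Given $k\le k_0$, $\sqrt k\le\delta\le1$ and $\kappa\ge0$, set
\begin{align*}
\Phi(t,x,s,z)&=\frac1\delta\,w_k(t+\delta^2s,\,x+\delta z)-e^{\kappa t}(1+|z|^2),\\
U(t,x)&=\delta\log\int_0^1\!\!\int_{\R^d}e^{\Phi(t,x,s,z)}\,dz\,\theta(s)\,ds .
\end{align*}

\begin{lemma}\label{smooth}
There is a choice of $\kappa$, depending only on $K,d,q$, for which
\begin{itemize}
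\item[(i)] $U(t+k,\cdot)\le S^k_tU(t,\cdot)$ for all $t\in[0,T]$;
\item[(ii)] $U$ is smooth, $|U-w_k|_0\le C\delta$ and $[U]\le C\delta^{-3}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $t,x,a$ and write $\phi=\phi^k_a(t,x)$. For $s\in(0,1)$ let $\tau=k\lfloor(t+\delta^2s)/k\rfloor$, so that $|\tau-t|\le\delta^2$. Define $Z$ by $\phi^k_a(\tau,x+\delta z)=\phi+\delta Z(z)$. The scheme and the regularity of $F_a$ give
\begin{equation}\label{step}
w_k(t+k+\delta^2s,x+\delta z)\le\E\,w_k(t+\delta^2s,\phi+\delta Z(z))+kF_a(t,x)+Kk\delta(1+|z|).
\end{equation}
We have
\[
Z(z)=z+kB(z)+\sqrt k\,\Sigma(z)\xi,\qquad B(z)=\frac{b_a(\tau,x+\delta z)-b_a(t,x)}{\delta},
\]
and $\Sigma$ is defined in the same way from $\sigma_a$. Both $B$ and $\Sigma$ are $K$-Lipschitz and bounded by $K(1+|z|)$.

Since $k\le k_0$, the map $Z-\mathrm{id}$ is $\frac12$-Lipschitz for each value of $\xi$. Hence $Z$ is a bi-Lipschitz bijection of $\R^d$. For almost every $z$, its Jacobian is $J=\det(I+R)>0$, where $R$ has operator norm at most $\frac12$, $|R|\le C\sqrt k$ and $\E R=k\,DB$. As $\log\det(I+R)=\tr R+O(|R|^2)$, we get
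\[
\E\log J\ge-Ck,\qquad \E|Z|^2=|z+kB|^2+k|\Sigma|^2\le|z|^2+Ck(1+|z|^2).
\]
Divide \eqref{step} by $\delta$ and use these two bounds. With a constant $C_1$ depending only on $K,d,q$,
\[
\Phi(t+k,x,s,z)-\E\big[\Phi(t,\phi,s,Z)+\log J\big]-\frac k\delta F_a(t,x)
\le e^{\kappa t}(1+|z|^2)\big(1+C_1k-e^{\kappa k}\big).
\]
We choose $\kappa=C_1$, which makes the right-hand side nonpositive.

H\"older's inequality with $2q$ equal exponents reads $\log\int e^{\E G}\le\E\log\int e^{G}$. Applied with the measure $dz\,\theta(s)ds$, it yields
\begin{align*}
U(t+k,x)-kF_a(t,x)&\le\E\Big[\delta\log\int_0^1\!\!\int_{\R^d}e^{\Phi(t,\phi,s,Z(z))}J(z)\,dz\,\theta(s)\,ds\Big]=\E\,U(t,\phi).
\end{align*}
The equality is the Lipschitz change of variables $z\mapsto Z(z)$, for fixed $s$ and $\xi$. Taking the infimum over $a$ proves (i).

(ii) Let $\rho(t,s,z)=\theta(s)\exp(-e^{\kappa t}(1+|z|^2))$ and $\Gamma=e^{U/\delta}$. Then
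\[
\Gamma(t,x)=\delta^{-d-2}\int_0^\infty\!\!\int_{\R^d}e^{w_k(t',y)/\delta}\,\rho\Big(t,\frac{t'-t}{\delta^2},\frac{y-x}{\delta}\Big)\,dy\,dt',
\]
so $\Gamma$ is smooth and its derivatives fall on $\rho$. Let $t\le T+1$. The derivatives of $\rho$ of order at most $4$ are bounded by $Ce^{-|z|^2/2}$ and vanish for $s\notin(0,1)$. By \eqref{reg},
\[
|w_k(t+\delta^2s,x+\delta z)-w_k(t,x)|\le C\delta(1+|z|).
\]
Consequently
\[
C^{-1}\le \Gamma\,e^{-w_k/\delta}\le C,\qquad|\partial_t^mD^n\Gamma|\le C\delta^{-2m-n}\,\Gamma\quad(2m+n\le4).
\]
The first bound says that $|U-w_k|\le C\delta$. By the chain rule for $\delta\log\Gamma$, the second gives $|\partial_t^mD^nU|\le C\delta^{1-2m-n}$ for $1\le 2m+n\le4$.
\end{proof}

\subsection{Convergence rate in time}

\begin{proposition}\label{rate}
For $0<h\le1$, we have $|w_h-v|_0\le Ch^{1/4}$.
\end{proposition}

\begin{proof}
Both functions are bounded by $C$, so we may suppose $h\le k_0$. Take two steps $k,k'\le h$, and build $U$ from $w_k$ with $\delta=h^{1/4}$. Then $h[U]\le C\delta$. Lemma \ref{smooth}(i) and \eqref{cons} with the step $k$ give $HU\le C\delta$ on $Y$. In turn, \eqref{cons} with the step $k'$ gives
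\[
U(t+k',\cdot)\le S^{k'}_tU(t,\cdot)+Ck'\delta,\qquad 0\le t\le T .
\]
Since $U(0,\cdot)\le g+C\delta$, monotonicity and induction give $U\le w_{k'}+C\delta$ at the dates $jk'\le T$. By Lemma \ref{smooth}(ii) and \eqref{reg}, $w_k\le w_{k'}+C\delta$ on $Y$. Exchanging $k$ and $k'$,
\[
|w_k-w_{k'}|_0\le Ch^{1/4}\qquad\text{for all }k,k'\le h .
\]
Thus $w_k$ converges uniformly as $k\to0$, and its limit $w$ satisfies $|w_h-w|_0\le Ch^{1/4}$. Moreover $w(0,\cdot)=g$, and $w\in C_1(Y)$ by \eqref{reg}.

It remains to check that $Hw=0$ in the viscosity sense. Let $\psi$ be smooth with compact support. Suppose that $w-\psi$ has a strict maximum at $(\bar t,\bar x)$, $\bar t>0$, over a compact neighborhood $\mathcal O$ in $Y$. Let $(s_k+k,x_k)$ maximize $w_k-\psi$ among the points of $\mathcal O$ whose date is a multiple of $k$. By uniform convergence, $(s_k,x_k)\to(\bar t,\bar x)$. For small $k$, all the points $(s_k,\phi^k_a(s_k,x_k))$ lie in $\mathcal O$, and monotonicity gives
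\[
\psi(s_k+k,x_k)\le S^k_{s_k}\psi(s_k,\cdot)(x_k).
\]
By \eqref{cons} and the continuity of $H\psi$, we get $H\psi(\bar t,\bar x)\le0$. At a minimum the inequalities are reversed. Hence $w=v$ by uniqueness.
\end{proof}

\section{Interpolation on sparse grids}\label{grids}

\subsection{Linear interpolator}

We use the hierarchical hat basis with boundary points \cite{BG,W}. The equation and the error are posed on $\R^d$, so we place this basis on every unit cube with integer vertices. A single cube is treated in Remark \ref{cube}.

The full grid is $P_F=2^{-N}\Z^d$. The level $l(y)$ of a dyadic number $y$ is the least $l\ge0$ such that $2^ly\in\Z$. The basis function of a point $y\in P_F$ is
\[
\varphi_y(x)=\prod_{i=1}^d\max\big(1-2^{l(y_i)}|x_i-y_i|,\,0\big).
\]
Let $I_Fu$ be the piecewise multilinear interpolant of $u$ on $P_F$. The surpluses $\alpha_y(u)$ are its coefficients in this basis. A sparse grid is a set $P\subset P_F$ that contains the hierarchical ancestors of its points, and its interpolator $I_P$ keeps the corresponding terms:
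\[
I_Fu=\sum_{y\in P_F}\alpha_y(u)\varphi_y,\qquad I_Pu=\sum_{y\in P}\alpha_y(u)\varphi_y .
\]
Only the points of a closed unit cube contribute on that cube, and $0\le\varphi_y\le1$. So if $P$ misses at most $M$ points in each such cube, all with $|\alpha_y(u)|\le\epsilon$, then, as in \cite{MZ,W},
\begin{equation}\label{miss}
\|I_Pu-I_Fu\|_\infty\le M\epsilon .
\end{equation}

\subsection{Truncated interpolator}

Attach to each $x$ a finite nonempty stencil in $P$. In \cite{W} it consists of the nodes of the finest nodal basis functions whose support contains $x$. Let $I_P^-u(x)$ and $I_P^+u(x)$ be the minimum and the maximum of $u$ on this stencil. On the full grid we write $I_F^\pm$, and the stencil consists of the nodes $y$ with $\max_i|y_i-x_i|\le2^{-N}$.

The truncated interpolator $I_P^{p,c}$ is the quadratic ($p=2$) or cubic ($p=3$) sparse interpolator, clipped to these two values. We only need the resulting bounds
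\begin{equation}\label{clip}
I_P^-u\le I_P^{p,c}u\le I_P^+u .
\end{equation}

\begin{lemma}\label{interp}
Let $\Delta=\sqrt d\,2^{-N}$. If $(u,w)$ satisfies $\Pc(L,r,\eta)$, then $(I_Fu,w)$ satisfies $\Pc(L,r+\Delta^2,\eta)$, and $(I_F^\pm u,w)$ satisfies $\Pc(L,r,\eta+L\Delta)$.
\end{lemma}

\begin{proof}
The multilinear weights are nonnegative and reproduce affine functions. Hence $I_Fu(x)=\E\,u(x+\zeta)$, where $x+\zeta$ is a random vertex of a cell containing $x$, $\E\zeta=0$ and $|\zeta|\le\Delta$. Also $I_F^\pm u(x)=u(x+m)$ for some $m$ with $|m|\le\Delta$. Both claims follow from \eqref{cs}.
\end{proof}

\section{Fully discrete scheme and convergence analysis}\label{conv}

Let $t_j=jh\le T$, and let $P_j\subset P_F$ be the adapted grid at the date $t_j$. One step of the Camilli-Falcone scheme is
\[
Q_ju(x)=\inf_{a\in A}\Big(\E\,u(\phi^h_a(t_j,x))+h\,c_a(t_j,x)u(x)+h\,f_a(t_j,x)\Big).
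\]
By the definition of $F_a$, whatever the sign of $c_a$,
\begin{equation}\label{freeze}
\|Q_ju-S^h_{t_j}u\|_\infty\le Kh\,\|u-v(t_j,\cdot)\|_\infty .
\end{equation}

\subsection{Convergence rate with linear interpolation}

The approximation $\tilde v_j$ of $v(t_j,\cdot)$ computed in \cite{W} is given by
\begin{equation}\label{scheme}
V_0=g,\qquad\tilde v_j=I_{P_j}V_j,\qquad V_{j+1}=Q_j\tilde v_j .
\end{equation}
The algorithm evaluates $V_j$ on $P_j$ only. At a missing point, $V_j$ is the value that the scheme would assign if the point were added. The adaptation hypothesis of \cite{W} is the following.

\begin{assumption}\label{a1}
For each $j$, at most $M$ points of $P_F\setminus P_j$ lie in each closed unit cube with integer vertices, and $|\alpha_y(V_j)|\le\epsilon$ for all $y\in P_F\setminus P_j$.
\end{assumption}

\begin{theorem}\label{main}
Under \eqref{coeff} and Assumption \ref{a1}, for $0<h\le1$ and all $t_j\le T$,
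\[
\|\tilde v_j-v(t_j,\cdot)\|_\infty\le C\Big(h^{1/4}+\frac{2^{-N}}{\sqrt h}+\frac{M\epsilon}{h}\Big).
\]
In particular, the bound \eqref{old} holds.
\end{theorem}

\begin{proof}
Let $\Ec_j=\|\tilde v_j-v(t_j,\cdot)\|_\infty$. The linear operator $I_F$ does not increase the supremum norm, so \eqref{miss} and \eqref{freeze} give
\begin{equation}\label{rec}
\|\tilde v_0-I_Fg\|_\infty\le M\epsilon,\qquad\|\tilde v_{j+1}-I_FS^h_{t_j}\tilde v_j\|_\infty\le M\epsilon+Kh\,\Ec_j .
\end{equation}
Start from the pair $(g,g)$. By induction, using Lemma \ref{two}(i), Lemma \ref{interp} and \eqref{rec}, the pair $(\tilde v_j,w_h(t_j,\cdot))$ satisfies $\Pc(L_j,r_j,\eta_j)$ with
\[
L_j=Ke^{3K^2t_j},\qquad r_j=(j+1)\Delta^2,\qquad\eta_j=(j+1)M\epsilon+Kh\sum_{i<j}\Ec_i .
\]
Take $x=y$ in this property. With Proposition \ref{rate} and $j+1\le(T+1)/h$, we obtain
\[
\Ec_j\le C\Big(h^{1/4}+\frac{\Delta}{\sqrt h}+\frac{M\epsilon}{h}\Big)+Kh\sum_{i<j}\Ec_i .
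\]
The discrete Gronwall lemma ends the proof.
\end{proof}

\begin{remark}
If $h=2^{-4N/3}$ and $M\epsilon\le h^{5/4}$, the error is $O(2^{-N/3})$. The best order that follows from \eqref{old} is $2^{-N/5}$, as in the two-sided full grid bounds of \cite{DJ,PR}.
\end{remark}

\begin{remark}\label{misprint}
The middle term cannot be replaced by $2^{-N}$. Take $d=q=1$, $\sigma=1$, $b=c=f=0$, $g(x)=\cos2\pi x$ and the full grid, so that $M=0$. For $N\ge1$ and $\sqrt h\le\Delta=2^{-N}$, each step multiplies the nodal values by
\[
1-\frac{\sqrt h}{\Delta}\,(1-\cos2\pi\Delta).
\]
With $h=T/n$ and $N$ fixed, $\tilde v_n$ thus tends to $0$ as $n\to\infty$. Since $v(T,\cdot)=e^{-2\pi^2T}g$, the error tends to $e^{-2\pi^2T}$ for every $N$.
\end{remark}

\begin{remark}\label{cube}
Suppose that the scheme is run on $[0,1]^d$ only, and that $\tilde v_j$ is prescribed outside with $|\tilde v_j-v(t_j,\cdot)|\le\beta$. For $x$ outside the cube, Proposition \ref{rate} gives
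\[
|\tilde v_j(x)-w_h(t_j,y)|\le L_j|x-y|+\beta+Ch^{1/4}.
\]
The induction then holds with $\eta_j$ increased by $\beta+Ch^{1/4}$, and the bound of Theorem \ref{main} gains a term $C\beta$. If the scheme never uses exterior values, one may take $\beta=0$.
\end{remark}

\subsection{Convergence rate with truncated high order interpolation}

Now let $\tilde v_j$ be given by \eqref{scheme} with $I^{p,c}_{P_j}$ in place of $I_{P_j}$. Following \cite{W}, we enclose it between the two sequences defined on the same grids by
\[
V_0^\pm=g,\qquad\tilde v_j^\pm=I^\pm_{P_j}V_j^\pm,\qquad V^\pm_{j+1}=Q_j\tilde v_j^\pm .
\]

\begin{assumption}\label{a2}
For each $j$ and each sign, $\|I^\pm_{P_j}V^\pm_j-I^\pm_FV^\pm_j\|_\infty\le M\epsilon$.
\end{assumption}

\begin{remark}
In \cite[Theorem 2]{W} this hypothesis is worded in terms of the missing surpluses of the two sequences, and the proof uses it through the inequality above. For $I^\pm$, a bound on the surpluses in the hat basis does not by itself give such an inequality. Indeed, an affine function has no surplus beyond the coarsest level, yet its minimum on a wide stencil may be far from its value at $x$. We claim Theorem \ref{high} only under Assumption \ref{a2}.
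\end{remark}

\begin{theorem}\label{high}
Suppose that \eqref{coeff} and Assumption \ref{a2} hold, and that $c_a\ge0$. For $p=2,3$, $0<h\le1$ and all $t_j\le T$,
\[
\|\tilde v_j-v(t_j,\cdot)\|_\infty\le C\Big(h^{1/4}+\frac{2^{-N}}{h}+\frac{M\epsilon}{h}\Big).
\]
\end{theorem}

\begin{proof}
The operators $I^\pm_{P_j}$ are monotone, and so is $Q_j$ because $c_a\ge0$. By \eqref{clip} and induction, $\tilde v_j^-\le\tilde v_j\le\tilde v_j^+$. It is therefore enough to bound $\Ec^\pm_j=\|\tilde v^\pm_j-v(t_j,\cdot)\|_\infty$.

The operators $I_F^\pm$ are $1$-Lipschitz for the supremum norm. By Assumption \ref{a2} and \eqref{freeze}, \eqref{rec} holds with $\tilde v^\pm$, $I_F^\pm$ and $\Ec^\pm$. The same induction, with the second part of Lemma \ref{interp}, shows that $(\tilde v_j^\pm,w_h(t_j,\cdot))$ satisfies
\[
\Pc\Big(L_j,\ 0,\ (j+1)(M\epsilon+L_j\Delta)+Kh\sum_{i<j}\Ec_i^\pm\Big).
\]
Take $x=y$, then apply Proposition \ref{rate} and the discrete Gronwall lemma.
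\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} M. Akian, S. Liu, Convergence and error estimates of a semi-Lagrangian scheme for the minimum time problem, arXiv:2407.06969 (2024).

\bibitem{BJ} G. Barles, E.R. Jakobsen, On the convergence rate of approximation schemes for Hamilton-Jacobi-Bellman equations, M2AN Math. Model. Numer. Anal. 36 (2002), 33--54.

\bibitem{BS} G. Barles, P.E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, Asymptotic Anal. 4 (1991), 271--283.

\bibitem{BG} H.-J. Bungartz, M. Griebel, Sparse grids, Acta Numerica 13 (2004), 147--269.

\bibitem{CF} F. Camilli, M. Falcone, An approximation scheme for the optimal control of diffusion processes, RAIRO Mod\'el. Math. Anal. Num\'er. 29 (1995), 97--122.

\bibitem{CL} M.G. Crandall, P.-L. Lions, Two approximations of solutions of Hamilton-Jacobi equations, Math. Comp. 43 (1984), 1--19.

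\bibitem{DJ} K. Debrabant, E.R. Jakobsen, Semi-Lagrangian schemes for linear and fully non-linear diffusion equations, Math. Comp. 82 (2013), 1433--1462; arXiv:0910.1046.

\bibitem{H} E. Hopf, The partial differential equation $u_t+uu_x=\mu u_{xx}$, Comm. Pure Appl. Math. 3 (1950), 201--230.

\bibitem{JPR} E.R. Jakobsen, A. Picarelli, C. Reisinger, Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems, arXiv:1901.01193 (2019).

\bibitem{JM} A. Javeed, J. Milz, Sampling error in time-discretized stochastic optimal control, arXiv:2611.31632 (2026).

\bibitem{K} N.V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, Probab. Theory Related Fields 117 (2000), 1--16.

\bibitem{KD} H.J. Kushner, P. Dupuis, Numerical Methods for Stochastic Control Problems in Continuous Time, 2nd ed., Springer, 2001.

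\bibitem{LL} J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986), 257--266.

\bibitem{MZ} X. Ma, N. Zabaras, An adaptive hierarchical sparse grid collocation algorithm for the solution of stochastic differential equations, J. Comput. Phys. 228 (2009), 3084--3113.

\bibitem{PR} A. Picarelli, C. Reisinger, Probabilistic error analysis for some approximation schemes to optimal control problems, arXiv:1810.04691 (2018).

\bibitem{W1} X. Warin, Some non monotone schemes for time dependent Hamilton-Jacobi-Bellman equations in stochastic control, arXiv:1310.6121 (2013).

\bibitem{W} X. Warin, Adaptive sparse grids for time dependent Hamilton-Jacobi-Bellman equations in stochastic control, arXiv:1408.4267 (2014).

\end{thebibliography}

\end{document}
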